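# Estimating Correlated Supermodular Aggregates and Frequency Moments Over a Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**—A summary for correlated aggregates reads a stream of tuples $(x,y)$, with $x\in[m]$ and $y\in\{0,\dots,y_{max}\}$. Given a threshold $c$ afterwards, it estimates to relative error $\epsilon$ a function $f$ of the identifiers $x$ whose $y$ is at most $c$. The general method of Tirthapura and Woodruff builds such a summary from ordinary sketches of $f$. For the frequency moment $F_k$, the number of sketches it stores grows as $(\epsilon^{-1}\log y_{max})^k$.

We reduce this factor to $\epsilon^{-1}\log^3 y_{max}$ for every supermodular $f$ that satisfies a doubling condition and has a mergeable sketch, apart from a control structure whose size does not depend on $\epsilon$. The factor $1/\epsilon$ is optimal for this class. We also prove that the hypotheses of the earlier method, taken alone, do not permit such an improvement.

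For every fixed real $k\ge2$, we show that correlated $F_k$ takes $\min\{\epsilon^{-2}m^{1-2/k},\ \epsilon^{-1}m^{1-1/k}\}$ bits, up to polylogarithmic factors. The lower bound assumes that $\epsilon$ is below a constant and that the stream length and $y_{max}$ are large enough polynomials in $m/\epsilon$. All results are for one pass over an insertion-only stream in arbitrary, non-adaptive order.

## I. Introduction

We study how much memory is needed to aggregate a part of a stream that is named only after the stream has passed. The input is a sequence of at most $n$ tuples $(x,y)$, with identifier $x\in[m]$ and attribute $y\in\{0,\dots,y_{max}\}$. We assume $y_{max}+1=2^D$ for an integer $D\ge1$. For a threshold $c$, let $A_c$ be the multiset of tuples with $y\le c$. A *correlated aggregate* query asks for $f(A_c)$, where $f$ depends only on the identifiers. Predicates $y\ge c$ are symmetric.

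For example, let $x$ be the destination of a network flow and $y$ its size. One summary then reports how skewed the destinations are among the flows above any chosen size. If $y$ is a timestamp, the query is a sliding window over records that may arrive out of order.

Tirthapura and Woodruff [1] gave a general reduction from this problem to ordinary sketching. They require $f$ to be polynomially bounded and superadditive, to have a mergeable sketch, and to satisfy two smoothness conditions:

- a union of $j$ multisets, each of value at most $a$, has value at most $c_1(j)\,a$;
- if $B\subseteq A$ and $f(B)\le c_2(\epsilon)f(A)$, then $f(A-B)\ge(1-\epsilon)f(A)$.

Their summary stores $O(c_1(D)\log f_{max}/c_2(\epsilon/2))$ sketches, where $f_{max}$ bounds $f$. For $F_k$ this is $O(\epsilon^{-k}D^k\log n)$ sketches. To our knowledge, these remain the best bounds both for the general problem and for correlated $F_k$ with $k\ge2$.

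### A. Contributions

Logarithms are base 2, and $\Lambda=\log(nm2^D/\epsilon)$. The notation $\tilde O$ hides a fixed power of $\Lambda$. Constant factors may depend on $k$, but that power does not. In this overview the failure probability is constant.

*a) General Scheme for Supermodular Aggregates:* Let $f$ be supermodular, have a constant doubling parameter, and have a mergeable sketch. We answer correlated queries with
$$O(\epsilon^{-1}D^3\log f_{max})$$
sketches of accuracy $\epsilon/3$, together with $O(D^2\log f_{max})$ control sketches whose parameters do not depend on $\epsilon$ (Theorems 1 and 2). Neither exponent depends on $f$. For constant $\epsilon$ and slowly growing $c_1$, the bound of [1] can still be the smaller one.

Two ideas give the saving. First, we close a bucket according to the value of its whole path from the root. Supermodularity then shows that $O(D)$ buckets per level suffice. Second, we recover the tuples near the threshold from a hash table of sketches. Collisions add a random $p$ fraction of unwanted tuples, and this changes a supermodular function by only $O(p)$ in relative terms.

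*b) Frequency Moments:* Using more than a black-box sketch, we obtain the following bounds in bits (Theorems 3 and 4).

| Aggregate | Method of [1] | This paper |
|---|---|---|
| $F_2$, with $m,y_{max},1/\epsilon\le\mathrm{poly}(n)$ | $O(\epsilon^{-4}\log^5n)$ | $O(\epsilon^{-2}\log^4n\,(\log^2\frac1\epsilon+\log\log n))$ |
| $F_k$, fixed $k\ge2$ | $\tilde O(\epsilon^{-k-2}D^k m^{1-2/k})$, with the sketch of [2] | $\tilde O(\min\{\epsilon^{-2}m^{1-2/k},\ \epsilon^{-1}m^{1-1/k}\})$ |

*c) Lower Bounds:* The factor $\epsilon^{-1}\log f_{max}$ in our general scheme is needed already for counting. Under the hypotheses of [1] alone, we show that the factor $1/c_2(\epsilon)$ is needed, so any general improvement in $\epsilon$ must assume something more (Theorem 5). Our bound for $F_k$ is optimal up to polylogarithmic factors when $\epsilon$ is below a constant and $n,y_{max}$ are large enough (Theorem 6).

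We do not determine the exact logarithmic factors, and we do not optimize running time.

### B. Related Work

Gehrke *et al.* [3] introduced correlated aggregates on streams, and Cormode *et al.* [4] studied correlated sums under time decay. Our tree of dyadic buckets is that of [1], which builds on Busch and Tirthapura [5] and resembles the q-digest [6].

In-order sliding windows are the special case in which tuples arrive sorted by $y$. There, the smooth histograms of Braverman and Ostrovsky [7] also lose a factor $\epsilon^{-k}$. Woodruff and Zhou [8] removed this loss for $k\le2$ and for integer $k>2$ by estimating a telescoping sum of differences. Feng *et al.* [9] showed that $F_2$ takes $\epsilon^{-2}\log^2n$ bits in that model, up to powers of $\log\log n$ and $\log(1/\epsilon)$. These algorithms start sketches at chosen arrival times, and so depend on the sorted order. The lower bounds carry over to our setting.

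We borrow several tools. Hashing dyadic intervals comes from the Count-Min sketch [10], and tables whose cells are themselves sketches appear in [11]. Bounding a supermodular function by its marginals along a chain is Edmonds' greedy argument [12]. Our moment estimators telescope as in [8] and in multilevel Monte Carlo [13]. They sample identifiers in the manner of [14], [15]. Lin *et al.* [16] combine $\ell_2$ sampling with several accuracy levels in a different streaming model. The use of $F_2$ tracking [17] to avoid a union bound over time follows [9].

*Roadmap:* Section II gives the general scheme and then the algorithms for frequency moments. Section III gives the lower bounds.

## II. Correlated Estimation of Supermodular Statistics

An $(\epsilon,\delta)$-estimator of a number $Y$ lies in $[(1-\epsilon)Y,(1+\epsilon)Y]$ with probability at least $1-\delta$. We take $0<\epsilon,\delta\le1/2$. The stream and the query are independent of the algorithm's random bits. Space is the number of bits kept between arrivals, including random seeds. Every summary records the smallest $y$ seen, so we may assume that $A_c$ is nonempty.

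We write $+$ for multiset union and require four properties.

- **P1.** $f(\emptyset)=0$, and $1\le f(R)\le f_{max}$ whenever $0<|R|\le n$. We take $f_{max}\ge2$.
- **P2 (supermodularity).** If $R\subseteq R'$, then $f(R+B)-f(R)\le f(R'+B)-f(R')$ for every multiset $B$.
- **P3 (doubling).** For some integer $K\ge2$ and all $R,R'$, we have $f(R+R')\le K\max\{f(R),f(R')\}$.
- **P4 (mergeable sketch).** For all $\upsilon,\gamma$ there is a sketch, determined by a random seed and a multiset $R$, that gives an $(\upsilon,\gamma)$-estimator of $f(R)$ for each fixed $R$ with $|R|\le nD$. The sketches of $R$ and $R'$ under one seed determine that of $R+R'$. A sketch and its seed take $len(\upsilon,\gamma)\ge\log m$ bits.

P1 and P2 imply that $f$ is monotone and superadditive. If $u_i$ is the frequency of identifier $i$, then P1–P3 hold for $f=\sum_i g(u_i)$ whenever $g$ is convex, $g(0)=0$, $g(1)\ge1$ and $g(2t)\le Kg(t)$. In particular they hold for $F_k=\sum_i u_i^k$, $k\ge1$, with $K=\lceil2^k\rceil$.

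### A. Algorithm Description

*Bucket trees.* A bucket is a dyadic subinterval of $[0,y_{max}]$. The root has depth $0$ and singletons have depth $D$. Initially only the root exists, and it is open.

An arriving tuple goes to the open bucket $b$ that contains its $y$ value. Unless $b$ is a singleton, a *closing rule* is tested. If the rule fires, the tuple is stored verbatim as the *closing tuple* $e(b)$, bucket $b$ is closed, and its two halves are opened. Otherwise the tuple joins the *content* $S(b)$. Our rules look only at $b$ and its ancestors.

Order the buckets by left endpoint, with longer intervals first among ties. A tree with *budget* $\alpha$ stores only the first $\alpha$ buckets, and ignores tuples whose open bucket is not stored. The position of a bucket never decreases, and children come after their parent. Hence the stored buckets always agree with the first $\alpha$ buckets of the unrestricted tree, and we analyze the latter.

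The tree *covers* $c$ within budget $\alpha$ if at most $\alpha$ buckets have left endpoint at most $c$. The algorithm can test this, because the last such bucket is the open one containing $c$.

Each such bucket is either *inside*, meaning contained in $[0,c]$, or *crossing*, meaning that it contains both $c$ and $c+1$. The crossing buckets form a path from the root with at most $D$ buckets. Let $P_c$ be the union of their contents. Let $I_c$ consist of the contents of the inside buckets and all closing tuples with $y\le c$. Then
$$A_c=I_c+\{(x,y)\in P_c: y\le c\}.\tag{1}$$
Every bucket other than the root has a closed parent. So if $q$ inside buckets are closed, then
$$\#\{\text{buckets with left endpoint}\le c\}\le1+2(q+D).\tag{2}$$

*The summary.* We keep one tree for each level $\ell=0,\dots,\ell_{max}$, where $\ell_{max}=\lceil\log f_{max}\rceil$. Set
$$\alpha=11KD,\qquad \upsilon=\frac1{8D},\qquad \gamma=\frac{\delta}{2nD(\ell_{max}+1)},$$
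and let $w$ be the least power of two that is at least $240KD/\epsilon$. Each tree has budget $\alpha$. Let $P(b)$ be the union of the contents of $b$ and its ancestors.

Each level has $D$ independent *control seeds* for $(\upsilon,\gamma)$-sketches, numbered $0,\dots,D-1$. A bucket keeps a sketch of its content under each of them. By merging, we obtain an estimate $est_d(P(b)+e)$ under seed $d$ for any tuple $e$.

Each bucket also keeps a $D\times w$ *table* of $(\epsilon/3,1/10)$-sketches. All tables share one further seed and independent hash functions $h_1,\dots,h_D$. Each $h_j$ is pairwise independent and maps the dyadic intervals of depth $j$ to $[w]$. We run $O(\log(1/\delta))$ independent copies of the tables on the same trees.

> **Algorithm 1: Processing a tuple $e=(x,y)$, at each level $\ell$**
> 1. Find the open bucket $b$ containing $y$, and let $d$ be its depth. If $b$ is not stored, skip this level.
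> 2. If $d<D$ and $est_d(P(b)+e)>(d+1)2^\ell/D$, close $b$ with closing tuple $e$, open its halves, and keep the first $\alpha$ buckets.
> 3. Otherwise insert $x$ into the control sketches of $b$. For $j=1,\dots,D$, also insert $x$ into cell $(j,h_j(Q))$ of the table of $b$, where $Q$ is the depth-$j$ interval containing $y$.

> **Algorithm 2: Answering a query $c$**
> 1. Take the smallest level whose tree covers $c$. If there is none, fail.
> 2. Form a sketch of $I_c$ by merging the first table row of every inside bucket with the closing tuples that have $y\le c$.
> 3. If $c<y_{max}$, partition $[0,c]$ into dyadic intervals of distinct depths in $\{1,\dots,D\}$. For each part $Q$, of depth $j$, merge in cell $(j,h_j(Q))$ of every crossing bucket.
> 4. Evaluate the merged sketch. Return the median over the copies of the tables.

**Theorem 1 (Space Complexity):** For $f$ satisfying P1–P4, the number of bits in the summary is
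$$O\!\left(\frac{K^2D^3\log f_{max}\,\log(1/\delta)}{\epsilon}\; len\!\left(\frac\epsilon3,\frac1{10}\right)\;+\;KD^2\log f_{max}\; len\!\left(\frac1{8D},\gamma\right)\right).$$

*Proof:* There are $O(KD\log f_{max})$ stored buckets. Each holds $O(Dw\log(1/\delta))$ table sketches, $D$ control sketches, and $O(D+\log m)$ other bits. Each copy of the hash functions takes $O(D(D+\log w))=O(Dw)$ bits. ∎

### B. Algorithm Correctness

Let $G$ be the event that every estimate tested by the closing rule has relative error at most $\upsilon$. The tested multisets depend on earlier estimates, which is why each depth has its own seed.

**Lemma 1:** $\Pr[G]\ge1-\delta/2$.

*Proof:* Fix a level and a depth $d$, and condition on seeds $0,\dots,d-1$ of that level. This fixes the history of all buckets of depth less than $d$, and the opening times of those of depth $d$.

Consider a tuple $e$ that arrives in the interval of a depth-$d$ bucket $b$ after $b$ was opened. Let $R_e$ consist of the contents of the proper ancestors of $b$ and all tuples in this interval since the opening, up to and including $e$. There are at most $n$ multisets $R_e$, and they are now fixed. If $e$ is tested at depth $d$, the tested multiset is $R_e$. So seed $d$ causes an error with probability at most $n\gamma$. Sum over depths and levels. ∎

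**Lemma 2:** Assume $G$, fix a level $\ell$, and put $T=2^\ell$. Then $f(P_c)\le2T$. If $f(A_c)\le T$, the tree at this level covers $c$.

*Proof:* We first show that every bucket $b$ of depth $d<D$ satisfies
$$f(P(b))\le(d+\tfrac54)\,T/D.\tag{3}$$
When $b$ is opened, this follows from the bound for its parent, or from $f(\emptyset)=0$. When a tuple joins $S(b)$, the rule has not fired, so the new value is at most $(d+1)T/(D(1-\upsilon))$. Since $(d+1)/(1-\upsilon)\le d+1+2\upsilon D=d+\frac54$, inequality (3) is preserved. Applying it to the deepest crossing bucket, if there is one, gives $f(P_c)\le2T$.

Let $b_1,\dots,b_q$ be the closed inside buckets, in order. Put $B_i=S(b_i)+e(b_i)$, and let $R_i$ be the union of the contents of the proper ancestors of $b_i$. If $b_i$ has depth $d$, then $f(R_i)\le(d+\frac14)T/D$ by (3). Since the rule fired,
$$f(R_i+B_i)\ge\frac{(d+1)T}{D(1+\upsilon)}\ge(d+\tfrac78)\,T/D.$$
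Hence $f(R_i+B_i)-f(R_i)\ge T/(2D)$.

Every proper ancestor of $b_i$ is either crossing or one of $b_1,\dots,b_{i-1}$. Thus $R_i\subseteq P_c+B_1+\dots+B_{i-1}$. By P2 and telescoping,
$$\frac{qT}{2D}\le f(P_c+B_1+\dots+B_q)\le f(P_c+A_c).$$
If $f(A_c)\le T$, the right side is at most $2KT$ by P3. Then $q\le4KD$, and the count in (2) is at most $11KD$. ∎

The next lemma bounds the effect of hash collisions.

**Lemma 3:** Fix multisets $A$ and $P$, and let $p\le1/(2K)$. Form $N$ by taking a random number $\nu_e\in\{0,\dots,D\}$ of copies of each element $e$ of $P$, where $\Pr[\nu_e\ge r]\le p^r$ for all $r\ge1$. The $\nu_e$ may be dependent. Then
$$\mathbb E[f(A+N)]-f(A)\le2pK\max\{f(A),f(P)\}.$$

*Proof:* Starting from $A$, add the elements of $P$ one at a time, and repeat this for $D$ rounds. Let $\mu_{e,r}\ge0$ be the increase in $f$ caused by $e$ in round $r$. Applying P3 $r$ times,
$$\sum_e\mu_{e,r}\le f(A+rP)\le K^r\max\{f(A),f(P)\}.$$
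We obtain $A+N$ from the same sequence by skipping the steps with $r>\nu_e$. By P2, skipping steps cannot enlarge the remaining increases. Therefore
$$f(A+N)-f(A)\le\sum_{e,r}\mu_{e,r}\,\mathbf 1[\nu_e\ge r].$$
Take expectations and use $\sum_{r\ge1}(pK)^r\le2pK$. ∎

**Theorem 2:** For $f$ satisfying P1–P4, Algorithm 2 returns an $(\epsilon,\delta)$-estimator of $f(A_c)$.

*Proof:* Fix control seeds for which $G$ holds. This fixes the trees and leaves the randomness of the tables untouched. By Lemma 2, level $\lceil\log f(A_c)\rceil$ covers $c$. So the chosen level has $2^\ell<2f(A_c)$, and $f(P_c)\le4f(A_c)$ there.

Consider one copy of the tables. For each part $Q$ of $[0,c]$, Step 3 collects every tuple of $P_c$ with $y\in Q$. It collects any other tuple of $P_c$ with probability $1/w$. For a fixed tuple these collisions are independent, because the parts have distinct depths. By (1), the merged sketch represents $A_c+N$, where
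$$\Pr[\nu_e\ge r]\le\binom Dr w^{-r}\le(D/w)^r .$$
This multiset has at most $nD$ elements and is independent of the seed of the table sketches.

Apply Lemma 3 with $p=D/w\le\epsilon/(240K)$. The nonnegative excess $f(A_c+N)-f(A_c)$ has mean at most $\epsilon f(A_c)/30$. It therefore exceeds $\epsilon f(A_c)/3$ with probability at most $1/10$. The sketch fails with probability at most $1/10$.

So with probability at least $4/5$, this copy returns a value between $(1-\epsilon/3)f(A_c)$ and $(1+\epsilon/3)^2f(A_c)\le(1+\epsilon)f(A_c)$. The median fails with probability at most $\delta/2$, and Lemma 1 completes the proof. ∎

### C. The Second Moment and Point Queries

For moments, we can also remove the remaining factor $1/\epsilon$. From now on, $u$ is the frequency vector of $A_c$, and $\|\cdot\|$ without a subscript is the Euclidean norm. We use two known results.

**Fact 1** ([18]): Let $\Pi$ have $w$ independent rows of 4-wise independent signs, scaled by $w^{-1/2}$. Then $\langle\Pi a,\Pi b\rangle$ has mean $\langle a,b\rangle$ and variance at most $2\|a\|^2\|b\|^2/w$.

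**Fact 2** ([17]): There is a linear sketch of $O(\log(1/\gamma))$ words, called a *tracker*, with the following guarantee on any fixed insertion-only stream. With probability at least $1-\gamma$, its estimates of $F_2$ for all prefixes have additive error at most a quarter of the $F_2$ of the whole stream.

**Theorem 3:** Let the tuples carry positive integer weights with total at most $n$. There is a summary of
$$O\!\left(\epsilon^{-2}D^2\Lambda^2\left(\log^2\tfrac1\epsilon\,\log\tfrac1\delta+\log\Lambda\right)\right)$$
bits that, given $c$, returns an $(\epsilon,\delta)$-estimator of $\|u\|^2$. Given also $i\in[m]$, it returns $u_i\pm\epsilon\|u\|$ with probability at least $1-\delta$.

*Proof:* Let $J=\lceil\log(8/\epsilon)\rceil$ and $\alpha_j=11D^24^j$ for $0\le j\le J$. For each integer $h$ with $-J\le h\le\lceil\log n\rceil$, keep a tree $\mathcal T_h$ with budget $\alpha_J$ and threshold $\tau_h=4^h/(2D^2)$. Each bucket receives a tracker with a fresh seed when it is opened. The closing rule fires if the tracker's estimate for $S(b)+e$ exceeds $\tau_h$.

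*Good buckets.* Call a non-singleton bucket $b$ *good* if $F_2(S(b))<2\tau_h$ at all times and, in case $b$ closes, $F_2(S(b)+e(b))\ge\tau_h/2$. Singletons count as good.

Once $b$ is opened, the sequence of later tuples in its interval is fixed. Apply Fact 2 to the longest prefix of this sequence with $F_2<2\tau_h$, and to the next prefix if there is one. The first application shows that the rule does not fire while $F_2<\tau_h/2$. The second shows that it fires no later than when $F_2$ reaches $2\tau_h$. So, given the history up to its opening, $b$ is good with probability at least $1-2\gamma$.

In each tree, consider the first $\alpha_J$ buckets to be opened among those with left endpoint at most $c$. For $\gamma=\Theta(\delta/(\alpha_J\Lambda))$, all of them are good with probability at least $1-\delta/2$. Fix tracker seeds for which this holds.

*Choosing trees.* We claim that if $2^\ell\ge\|u\|$, then $\mathcal T_{\ell-j}$ covers $c$ within budget $\alpha_j$. Otherwise, consider the first moment at which the count in (2) exceeds $\alpha_j$. The $q$ closed inside buckets are then good, and they hold disjoint parts of $A_c$. Superadditivity gives $q\le2\|u\|^2/\tau_{\ell-j}\le4D^24^j$. So (2) bounds the count by $\alpha_j$, a contradiction.

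At query time, take the least $\ell\ge0$ such that $\mathcal T_{\ell-j}$ covers $c$ within budget $\alpha_j$ for every $0\le j\le J$. By the claim, $2^\ell<2\|u\|$. Let $v_j$ be the frequency vector of $I_c$ in $\mathcal T_{\ell-j}$, and let $v_{-1}=0$. Each crossing bucket of that tree is good, so its content has norm less than $2^{\ell-j}/D$. By (1),
$$0\le v_j\le u,\qquad\|u-v_j\|\le2^{1-j}\|u\|,\qquad\|v_j-v_{j-1}\|\le6\cdot2^{-j}\|u\|.\tag{4}$$

*Estimation.* Let $\Pi_0,\dots,\Pi_J$ be independent matrices from Fact 1, shared by all trees. Matrix $\Pi_j$ has $w_j=\lceil C(J+1)4^{-j}\epsilon^{-2}\rceil$ rows, for a large constant $C$. A bucket keeps the image of its content under $\Pi_j$ as long as its position is at most $\alpha_j$. Positions never decrease, so an image that is dropped is never needed again.

We can thus compute $\Pi_jv_j$ and $\Pi_jv_{j-1}$. With $\mathbf e_i$ the $i$th unit vector, define
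$$\hat F=\sum_{j=0}^J\langle\Pi_j(v_j-v_{j-1}),\Pi_j(v_j+v_{j-1})\rangle,\qquad \hat u_i=\sum_{j=0}^J\langle\Pi_j(v_j-v_{j-1}),\Pi_j\mathbf e_i\rangle .$$
Their means are $\|v_J\|^2$ and $(v_J)_i$. By (4), these are within $\epsilon\|u\|^2/2$ and $\epsilon\|u\|/2$ of the targets. By Fact 1 and (4), the variances are at most $288\epsilon^2\|u\|^4/C$ and $72\epsilon^2\|u\|^2/C$. Chebyshev's inequality and a median over $O(\log(1/\delta))$ copies of the matrices give both guarantees.

*Space.* Each copy uses $\sum_j\alpha_jw_j=O(D^2J^2\epsilon^{-2})$ words per tree. The trackers and closing tuples use $O(\alpha_J\log(\Lambda/(\epsilon\delta)))$ words per tree. There are $O(\Lambda)$ trees, and a word has $O(\Lambda)$ bits. ∎

### D. Higher Frequency Moments

Fix a real $k\ge2$. Write $F=\sum_iu_i^k$ and $L=\lceil\log4n\rceil$. We give two algorithms. The second is better when $\epsilon<m^{-1/k}$.

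**Lemma 4:** Correlated $F_k$ has an $(\epsilon,1/10)$-estimator using $\tilde O(\epsilon^{-2}m^{1-2/k})$ bits.

*Proof:* A separate copy of Theorem 3 gives $\theta\in[\|u\|,2\|u\|]$ with probability at least $0.99$. Fix such a $\theta$. It is used only at query time.

*One trial.* Draw 3-wise independent $s_1,\dots,s_m$ with $\Pr[s_i=s]=4^{-s}$ for $1\le s\le L$. With the remaining probability, identifier $i$ is dropped. Give each tuple of a surviving identifier $i$ the weight $2^{s_i}$. The total weight is at most $8n^2$. Put
$$z_i=2^{s_i}u_i/\theta,\qquad\lambda_i=4^{s_i}(\theta2^{-s_i})^k,\qquad Z=\sum_iz_i^2,$$
with $z_i=\lambda_i=0$ for dropped identifiers. Then $\mathbb EZ=L\|u\|^2/\theta^2\le L$.

For $t>0$, let $\psi(t)=\max\{0,1-|\log t-1|\}$ and $\Psi(t)=t^k\psi(t)$. Set $\Psi(t)=0$ for $t\le0$. The function $\Psi$ is bounded and Lipschitz, and vanishes outside $(1,4)$. Also $\sum_{s\in\mathbb Z}\psi(2^st)=1$. If $u_i\ge1$, then $\psi(2^su_i/\theta)=0$ unless $1\le s\le L$. Hence
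$$X=\sum_i\lambda_i\Psi(z_i)\quad\text{satisfies}\quad\mathbb EX=\sum_{i:u_i\ge1}u_i^k\sum_{s=1}^L\psi(2^su_i/\theta)=F.$$

*Moment bounds.* Let $Y_i=\lambda_i\mathbf 1[\frac12\le z_i\le5]$ and $Y=\sum_iY_i$, so that $X=O(Y)$. At most four values of $s_i$ make $Y_i$ nonzero. For these, $\lambda_i\le2^k4^{s_i}u_i^k$ and $4^{s_i}\le25\theta^2/u_i^2$. Thus $\mathbb EY_i=O(u_i^k)$ and $\mathbb EY_i^2=O(\theta^2u_i^{2k-2})$.

Hölder's inequality gives $\theta^2\le4m^{1-2/k}F^{2/k}$. Since $2k-2\ge k$, we also have $\sum_iu_i^{2k-2}\le F^{2-2/k}$. Therefore $\mathbb EY=O(F)$ and, by pairwise independence, $\mathbb EY^2=O(m^{1-2/k}F^2)$.

In a product $z_h^2Y_iY_{i'}$, the factor $z_h^2$ is independent of the rest if $h\notin\{i,i'\}$. Otherwise it is at most $25$ whenever the product is nonzero. The same reasoning applies to $z_h^2Y_i$. It follows that
$$\mathbb E[ZY]=O(LF),\qquad\mathbb E[ZY^2]=O(Lm^{1-2/k}F^2).\tag{5}$$

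*Approximating $X$.* For $j\ge1$, run Theorem 3 with accuracy $2^{-j}$ on the weighted stream. After rescaling by $\theta$, it gives $\hat Z\in[Z/2,3Z/2]$ and values $\hat z_i$ with $|\hat z_i-z_i|\le2^{-j}\sqrt Z$ for all $i$. For the analysis, replace the outputs of any run that violates these bounds by the exact values. Set $X_0=0$, and for $j\ge1$ set
$$X_j=\mathbf 1\!\left[4^{-j}\hat Z\le\tfrac18\right]\sum_i\lambda_i\Psi(\hat z_i).$$
We claim that, for all $j\ge0$,
$$|X_j-X|=O(2^{-j}\sqrt Z\,Y).\tag{6}$$
There are three cases.

- If $j=0$, use $X=O(Y)$ and the fact that $Y>0$ forces $Z\ge1/4$.
- If $j\ge1$ and the indicator is zero, then $4^{-j}Z>1/12$, and again $X=O(Y)$ suffices.
- Otherwise $2^{-j}\sqrt Z\le1/2$. Then $\Psi(z_i)=\Psi(\hat z_i)=0$ unless $z_i\in[\frac12,5]$, and the Lipschitz property gives (6).

By (5), (6) and the Cauchy–Schwarz inequality,
$$|\mathbb EX_j-F|=O(2^{-j}\sqrt L\,F),\qquad\mathbb E(X_j-X_{j-1})^2=O(4^{-j}Lm^{1-2/k}F^2).$$

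*The estimator.* For a large constant $C$, let
$$J=\lceil\log(C\sqrt L/\epsilon)\rceil,\qquad t_j=\lceil CJLm^{1-2/k}4^{-j}\epsilon^{-2}\rceil .$$
For each $j=1,\dots,J$, average $X_j-X_{j-1}$ over $t_j$ fresh trials, and return the sum of these averages. Its mean is $\mathbb EX_J=F\pm\epsilon F/2$, and its variance is at most $\epsilon^2F^2/400$. So it is within $\epsilon F$ of $F$ with probability at least $0.99$.

Run Theorem 3 with failure probability $1/(200(m+1)\sum_jt_j)$ throughout. Then, with probability at least $0.99$, no output was replaced. A trial at stage $j$ takes $\tilde O(4^j)$ bits, so the total is $\tilde O(\sum_jt_j4^j)=\tilde O(\epsilon^{-2}m^{1-2/k})$. ∎

**Remark 1:** The factor $m^{1-2/k}$ comes only from Hölder's inequality. In that factor, $m$ may be replaced by any known bound on the number of distinct identifiers, such as $n$.

**Lemma 5:** Correlated $F_k$ has an $(\epsilon,1/5)$-estimator using $\tilde O(m+\epsilon^{-1}m^{1-1/k})$ bits.

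*Proof:* For an identifier $i$ and an integer $h\ge0$, consider a bucket tree on the tuples of $i$ alone. It uses exact counters and closes a non-singleton bucket at the $2^h$-th tuple that reaches it. Let $u_{i,h}=|I_c|$ in this tree. This number is deterministic, and by (1),
$$0\le u_i-u_{i,h}\le D(2^h-1).\tag{7}$$
By (2), at most $3D+2u_i2^{-h}$ buckets of this tree have left endpoint at most $c$.

Let $V_0=[m]$. Independently for each $j=1,\dots,L$, let $V_j$ be a pairwise independent sample of $[m]$ at rate $2^{-j}$. For all $0\le j,h\le L$, keep the forest of these trees for $i\in V_j$. The trees of a forest share one budget $\beta$: we order all their buckets together, breaking remaining ties by identifier, and store the first $\beta$. As before, stored buckets agree with those of the unrestricted trees.

Lemma 4 with constant accuracy gives $M\in[\|u\|_k,2\|u\|_k]$ with probability at least $0.9$. Fix such an $M$. Let $H$ be the largest integer with $2^H\le\max\{1,\epsilon M/(40kD)\}$, so that $0\le H\le L$. Return
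$$\sum_{i\in[m]}u_{i,H}^k+\sum_{j=1}^H2^j\sum_{i\in V_j}\left(u_{i,H-j}^k-u_{i,H-j+1}^k\right).$$
Since $u_{i,0}=u_i$, this has mean $F$, and it is exact if $H=0$. By (7), each difference is at most $ku_i^{k-1}D2^{H-j+1}$ in absolute value. So for $H\ge1$ the variance is at most
$$\sum_{j\ge1}2^jk^2D^24^{H-j+1}\sum_iu_i^{2k-2}\le4k^2D^24^H\|u\|_k^{2k-2}\le\epsilon^2F^2/100 .$$
By Chebyshev's inequality, the error exceeds $\epsilon F$ with probability at most $0.01$.

It remains to check that the needed buckets are stored. The estimator uses at most $2L+1$ forests, each with $j+h\ge H$. In each of them, the expected number of buckets with left endpoint at most $c$ is at most
$$3Dm+2\|u\|_12^{-H}\le3Dm+160kDm^{1-1/k}/\epsilon .$$
Here we used $2^H>\epsilon M/(80kD)$ and $\|u\|_1\le m^{1-1/k}\|u\|_k$. Take $\beta$ to be $100(2L+1)$ times the right side, rounded up. By Markov's inequality, all needed buckets are stored with probability at least $0.99$. The forests take $O(L^2\beta\Lambda)$ bits. ∎

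**Theorem 4:** For every fixed real $k\ge2$, correlated $F_k$ has an $(\epsilon,\delta)$-estimator whose space in bits is
$$\tilde O\!\left(\min\{\epsilon^{-2}m^{1-2/k},\ \epsilon^{-1}m^{1-1/k}\}\,\log(1/\delta)\right).$$

*Proof:* If $\epsilon\ge m^{-1/k}$, the first term is the minimum, and we use Lemma 4. Otherwise $m<\epsilon^{-1}m^{1-1/k}$, and we use Lemma 5. Take the median of $O(\log(1/\delta))$ copies. ∎

## III. Lower Bounds

In this section, a summary must give an $(\epsilon,1/3)$-estimator for each fixed query, and $\epsilon\le1/3$. We hide information in the positions of blocks of tuples, as in the sliding-window lower bounds of [9], [19]. As in [9], [20], later tuples are used to magnify one block.

**Fact 3** (Augmented indexing, [21]): Alice holds $r$ bits. Bob holds an index and all bits before it. If one randomized message from Alice lets Bob find the indexed bit with probability at least $2/3$, then the message has $\Omega(r)$ bits.

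**Lemma 6:** Let $f\ge0$. Let $B_1,\dots,B_q$ and $C_1,\dots,C_q$ be multisets of identifiers such that, for every $i$, we have $|C_i|+\sum_j|B_j|\le n$ and
$$f(C_i+B_1+\dots+B_i)>(1+3\epsilon)\,f(C_i+B_1+\dots+B_{i-1}).$$
If $b$ is a positive integer with $q2^b\le y_{max}+1$, then a correlated summary for $f$ needs $\Omega(qb)$ bits.

*Proof:* Alice reads her $qb$ bits as numbers $a_1,\dots,a_q\in[0,2^b)$, most significant bit first. She inserts $B_i$ with attribute $(i-1)2^b+a_i$ and sends the summary.

Suppose Bob wants a bit of $a_i$. He forms the $b$-bit number $a$ from the higher bits of $a_i$, followed by a zero and then ones. The wanted bit is zero exactly when $a_i\le a$. He inserts $C_i$ with attribute $0$ and queries $c=(i-1)2^b+a$.

The true answer is $f(C_i+B_1+\dots+B_i)$ if $a_i\le a$, and $f(C_i+B_1+\dots+B_{i-1})$ otherwise. Since $(1-\epsilon)(1+3\epsilon)\ge1+\epsilon$, a correct estimate separates the two cases. Apply Fact 3. ∎

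### A. General Reductions

Part (a) below is the counting bound of Datar *et al.* [19], restated for our model. Part (b) shows why Theorems 1 and 2 need a hypothesis beyond those of [1].

**Theorem 5:** Let $n$ be sufficiently large and $y_{max}\ge n$.

(a) If $\epsilon\ge n^{-1/2}$, a correlated summary for $f(R)=|R|$ needs $\Omega(\epsilon^{-1}\log^2n)$ bits.

(b) Fix $k\ge1$. There is a function $f$, depending on $k$ and $n$, that satisfies the hypotheses of [1] with $c_1(j)=2j$, $c_2(\epsilon)=(\epsilon/2)^k/8$, and an exact sketch of $O(\log n)$ bits. Whenever $3\epsilon\ge n^{-1/(2k)}$, a correlated summary for $f$ needs $\Omega(\epsilon^{-k}\log n)$ bits.

*Proof:* (a) Let $s_0=0$ and $s_i=\lfloor(1+3\epsilon)s_{i-1}\rfloor+1$. Then $s_i\le((1+3\epsilon)^i-1)/(3\epsilon)$. So $s_q\le n$ for $q=\lfloor\ln(1+3\epsilon n)/(3\epsilon)\rfloor=\Theta(\epsilon^{-1}\log n)$. Apply Lemma 6 with $|B_i|=s_i-s_{i-1}$, $C_i=\emptyset$ and $b=\lfloor\log(n/q)\rfloor=\Omega(\log n)$.

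(b) Let $n_0=\lfloor n/2\rfloor$ and define
$$f(R)=|R|\,\rho(|R|),\qquad\rho(s)=1+\min\left\{1,\left(\frac{\max\{s-n_0,0\}}{n_0}\right)^{1/k}\right\}.$$
Since $\rho$ is nondecreasing with values in $[1,2]$, the function $f$ is superadditive, is at most $2|R|$, and admits $c_1(j)=2j$. A counter is an exact mergeable sketch.

To check $c_2$, let $B\subseteq A$ with $f(B)\le c_2(\epsilon)f(A)$. Put $s=|A|$ and $s'=|A|-|B|$. Then $s-s'\le(\epsilon/2)^ks/4$. If $s'\ge2n_0$, then $\rho(s')=\rho(s)$. Otherwise $s\le4n_0$, and
$$\rho(s)-\rho(s')\le\big((s-s')/n_0\big)^{1/k}\le\epsilon/2 .$$
In both cases $f(A-B)\ge(1-\epsilon/2)^2f(A)\ge(1-\epsilon)f(A)$.

For the lower bound, let $t=\lceil(3\epsilon)^kn_0\rceil$ and $q=\lfloor n_0/t\rfloor$. Then $q=\Omega(\epsilon^{-k})$ and $q\le\sqrt n$. Take $|B_i|=t$ and $|C_i|=n_0-(i-1)t$. The two values in Lemma 6 are $n_0$ and $(n_0+t)(1+(t/n_0)^{1/k})>(1+3\epsilon)n_0$. Apply the lemma with $b=\lfloor\frac12\log n\rfloor$. ∎

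Counting satisfies P1–P4 with $K=2$. For $m=1$, $y_{max}=\Theta(n)$ and constant $\delta$, part (a) therefore shows that Theorem 1 is tight up to the factor $D^3$.

### B. Frequency Moments

**Fact 4** ([20], Theorem 1.3): For constant $k>2$ and $\epsilon=\Omega(m^{-1/k})$, a one-pass algorithm that $(1+\epsilon)$-approximates $F_k$ with probability at least $9/10$, on insertion-only streams over $[m]$ of length $\mathrm{poly}(m)$, needs $\Omega(\epsilon^{-2}m^{1-2/k})$ bits.

**Theorem 6:** Fix a real $k\ge2$ and let $\epsilon\le\epsilon_k=1/(6\cdot2^k)$. Suppose $n$ and $y_{max}$ are at least a sufficiently large fixed power of $m/\epsilon$. Then a correlated summary for $F_k$ needs
$$\Omega\!\left(\min\{\epsilon^{-2}m^{1-2/k},\ \epsilon^{-1}m^{1-1/k}\}\right)\ \text{bits}.$$

*Proof:* First suppose $\epsilon\le\epsilon_km^{-1/k}$. Let $M=\lfloor1/(3\cdot2^k\epsilon)\rfloor\ge m^{1/k}$ and $s=\lfloor Mm^{-1/k}\rfloor$. Let $B_1,\dots,B_q$ be $q=ms$ singletons in which each identifier occurs $s$ times. Let $C_i$ consist of $M$ copies of the identifier in $B_i$.

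The frequency vector of $C_i+B_1+\dots+B_{i-1}$ has $\ell_k$ norm at most $M+sm^{1/k}\le2M$. Adding $B_i$ raises $F_k$ by at least
$$(M+1)^k-M^k>M^{k-1}\ge3\epsilon(2M)^k .$$
Lemma 6 with $b=1$ gives $\Omega(ms)=\Omega(\epsilon^{-1}m^{1-1/k})$.

Now suppose $\epsilon>\epsilon_km^{-1/k}$. Applying the first case to only $\lfloor(\epsilon_k/\epsilon)^k\rfloor$ of the identifiers gives $\Omega(\epsilon^{-k})$. This is $\Omega(\epsilon^{-2}m^{1-2/k})$ if $k=2$ or $\epsilon=O(m^{-1/k})$. In the remaining case, amplify the success probability by a constant number of repetitions and apply Fact 4 to the query $c=y_{max}$. ∎

Ordinary $F_k$ can be computed exactly in $O(m\log n)$ bits. So, up to polylogarithmic factors, a query-time threshold costs nothing when $\epsilon\ge m^{-1/k}$, and costs a factor $1/(\epsilon m^{1/k})$ for smaller $\epsilon$.
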